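# Sharp log-Hölder dependence of infeasible multi-objective bundle methods on the starting point and the penalty, for smooth strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The infeasible proximal bundle methods of Pang, Meng and Yang can be started anywhere, and the Pareto solution they return depends on the starting point and on a penalty parameter. We determine the regularity of this dependence for strongly convex problems with Lipschitz gradients and a Slater point. The parameters are constant, the proximal parameter is at least the Lipschitz constant, the descent parameter is at most 1/2, and the bundle indices are prescribed. On bounded sets, a perturbation of size $h$ then moves the limit by $O((\log 1/h)^{-\beta})$ for some $\beta>0$. Conversely, every curve in $\mathbb R^N$ with such a modulus is traced by the limit as the penalty varies, for some problem with $2N+2$ objectives. A corresponding statement holds on an open set of infeasible starting points. With four $C^\infty$ objectives the limit can be nowhere Hölder continuous, and with six it can fill a square as the penalty alone varies.

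**Keywords** Multi-objective optimization · Bundle method · Improvement function · Sensitivity

**Mathematics Subject Classification** 90C29 · 90C31 · 65K05

## 1 Introduction

This paper concerns the multi-objective problem

$$\text{(MOP)}\qquad \min\ F(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad c(x)\le 0,$$

where $f_i,c:\mathbb R^n\to\mathbb R$. Such a problem usually has a continuum of Pareto solutions. A scalarization method chooses among them through weights or a reference point. A descent method without scalarization also chooses, but implicitly, through its starting point and its parameters.

Bundle methods of the second kind go back to Kiwiel [5]; see also [7]. Pang, Meng and Yang [8] proposed two that accept infeasible starting points: the IMPB method and its penalized version, the PIMPB method. Their improvement functions have single-objective predecessors in [9, 10]. The penalty is introduced in [8] to gain speed, but it also changes the answer. In Table 3 of [8], the two methods end with second objective values $-1.8858$ and $-1.5799$ on the same problem. We ask how the returned solution can depend on the penalty and on the starting point.

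For one smooth convex objective without constraints, a short gradient step is nonexpansive, so the limit is a 1-Lipschitz function of the starting point. For several objectives, the closest result we know is due to Svaiter [11]. He proved that the steepest descent direction of Fliege and Svaiter [3] is locally Hölder continuous with exponent $1/2$ when the gradients are Lipschitz, and that this exponent is optimal. That result concerns one step. Linear convergence of individual runs is studied in [4, 9, 12], the continuous-time dynamics in [1], and finite-horizon stability of stochastic variants in [2]. Strong dependence on the starting points is observed for a front-building method in [6]. We know of no earlier determination of the regularity of the limit.

We determine it for smooth strongly convex data, under Assumption 2.1 below.

- The limit is a log-Hölder function of the starting point and the penalty (Theorem 3.1).
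- Every log-Hölder function of the penalty occurs. So does every log-Hölder function of a block of coordinates of the starting point, on an open set of starting points (Theorem 3.2). Functions with values in $\mathbb R^N$ are realized with $2N+2$ objectives.

Thus a run can reach accuracy $\delta$ in $O(\log 1/\delta)$ iterations, while the number of *digits* of the starting point needed to determine its limit to that accuracy grows like a power of $1/\delta$.

Section 2 fixes the assumptions. Section 3 proves the two theorems, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $s^+=\max\{s,0\}$, and $D=\{x: c(x)\le0\}$. The norm $\|\cdot\|_{C^q}$ is the supremum of all derivatives of order at most $q$. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1** A point $x\in D$ is a *Pareto solution* if no $y\in D$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is a *weak Pareto solution* if no $y\in D$ satisfies $f_i(y)<f_i(x)$ for all $i$.

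**Definition 2.2** Let $\beta>0$. A map $\psi$ is *$\beta$-log-Hölder* if

$$|\psi(a)-\psi(a')|\le C\Big(\log\frac1{|a-a'|}\Big)^{-\beta}\qquad\text{whenever }0<|a-a'|\le e^{-1}.$$

It is *log-Hölder* if this holds for some $\beta>0$.

A Hölder continuous map is $\beta$-log-Hölder for every $\beta$. In the following assumption, $u$ and $m$ are the proximal and descent parameters of the method.

**Assumption 2.1** The functions $f_1,\dots,f_p,c$ are $\mu$-strongly convex with $\mu>0$, and their gradients are Lipschitz with constant at most $u$. There is a point $\hat x$ with $c(\hat x)=-\gamma<0$. Moreover, $0<m\le 1/2$.

We use two standard facts.

**Lemma 2.1**

(i) *Let $\check H$ be the maximum of finitely many affine functions. If $u(x-y)$ is a convex combination of the gradients of those that attain the maximum at $y$, then $y$ minimizes $\check H+\frac u2|\cdot-x|^2$.*

(ii) *If two $u$-strongly convex functions $\varphi,\tilde\varphi$ have minimizers $y,\tilde y$ in a set $X$, then $u|y-\tilde y|^2\le2\sup_X|\varphi-\tilde\varphi|$.*

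*Proof* Part (i) is the subdifferential optimality condition. For (ii), add $\varphi(\tilde y)\ge\varphi(y)+\frac u2|y-\tilde y|^2$ to the corresponding inequality for $\tilde\varphi$. □

## 3 The solution selected by the infeasible bundle methods

We first describe the methods and prove the continuity estimate. We then show that the estimate describes exactly what can happen.

### 3.1 The method and the continuity of its limit

Given a stability center $x^k$ and a penalty $\sigma\ge0$, put $c_k=c(x^k)^+$ and

$$H_k(y)=\max\{f_1(y)-f_1(x^k)-\sigma c_k,\ \dots,\ f_p(y)-f_p(x^k)-\sigma c_k,\ c(y)\}.$$

The model $\check H_k$ is obtained by replacing each $f_i(y)$, and $c(y)$, by the maximum of its linearizations at the bundle points $y^j$, $j\in J_k$. Put

$$\varphi_k(y)=\check H_k(y)+\tfrac u2|y-x^k|^2 .$$

**The method**

**Step 0 (Initialization)** Choose $x^0=y^0\in\mathbb R^n$, the parameters $\sigma,u,m$, and index sets with $k\in J_k\subseteq\{0,\dots,k\}$. Set $k=0$.

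**Step 1 (Candidate point)** Compute $y^{k+1}=\arg\min\varphi_k$ and $\delta_k=c_k-\check H_k(y^{k+1})$.

**Step 2 (Descent test)** The step is serious if

$$\begin{cases}\max_i\,(f_i(y^{k+1})-f_i(x^k))\le-m\delta_k\ \text{ and }\ c(y^{k+1})\le0,&\text{when }c_k=0,\\ c(y^{k+1})\le c_k-m\delta_k,&\text{when }c_k>0.\end{cases}$$

In that case set $x^{k+1}=y^{k+1}$, and otherwise set $x^{k+1}=x^k$. Increase $k$ and return to Step 1.

Three comments relate this description to [8].

(i) Up to an additive constant, $H_k$ is the function (3.13) of [8], with $\sigma$ equal to the difference of the two penalty parameters used there. Hence $\sigma=0$ gives IMPB and $\sigma>0$ gives PIMPB, both with constant parameters.

(ii) For convex data, the convexification parameter of [8] stays at zero if it starts there, so we omit it. We also omit the stopping test, since we study the limit.

(iii) The sets $J_k$ are the same for all runs being compared. For example, one may keep all cuts, or a fixed number of recent ones.

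**Lemma 3.1** *Under Assumption 2.1 every step is serious. The numbers $\Delta_k=c_k-\min\varphi_k$ satisfy $\Delta_k\ge\frac u2|x^{k+1}-x^k|^2$ and*

$$c(x^{k+1})\le c_k-\Delta_k,\qquad f_i(x^{k+1})\le f_i(x^k)+(1+\sigma)c_k-\Delta_k,\tag{3.1}$$

$$\Delta_k\ge\frac{\mu}{\mu+u}\,\big(c_k-H_k(y)\big)\qquad\text{for all }y.\tag{3.2}$$

*Proof* Suppose inductively that $x^k=y^k$, so the cuts at $x^k$ are in the model. Convexity and the Lipschitz bound on the gradients give

$$H_k\le\varphi_k\le H_k+\tfrac u2|\cdot-x^k|^2,\qquad \varphi_k(x^k)=H_k(x^k)=c_k .$$

Strong convexity of $\varphi_k$ gives $\Delta_k\ge\frac u2|y^{k+1}-x^k|^2$. Hence $\delta_k=\Delta_k+\frac u2|y^{k+1}-x^k|^2\le2\Delta_k$, and

$$H_k(y^{k+1})\le c_k-\Delta_k\le c_k-m\delta_k .$$

So the step is serious and (3.1) holds.

Let $\nu=\mu/(\mu+u)$, so that $u\nu^2=\mu\nu(1-\nu)$. Since $H_k$ is $\mu$-strongly convex,

$$\varphi_k(x^k+\nu(y-x^k))\le(1-\nu)c_k+\nu H_k(y).$$

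This proves (3.2). □

Fix $\bar c\ge0$ and $\bar\sigma\ge0$. The set $X=\{x:c(x)\le\bar c\}$ is compact and convex. By (3.1), a run that starts in $X$ stays in $X$. Put

$$B=\max_i\Big(\max_Xf_i-\min_Xf_i\Big),\qquad \xi=\frac{\mu}{\mu+u}\cdot\frac{\gamma}{\gamma+B}.$$

The next lemma adapts familiar rate arguments [9, 12]. We need it to be uniform in the time at which a run becomes feasible, which may be infinite.

**Lemma 3.2** *Under Assumption 2.1, every run with $(x^0,\sigma)\in X\times[0,\bar\sigma]$ converges to a Pareto solution $x^*(x^0,\sigma)$. Moreover,*

$$|x^k-x^*(x^0,\sigma)|\le Ce^{-\xi k/3},$$

*where $C$ does not depend on $x^0$, $\sigma$ or $k$.*

*Proof* We use the merit function of [12],

$$w(x)=\max_{y\in D}\min_i\,(f_i(x)-f_i(y)),\qquad w_k=w(x^k).$$

It is continuous, nonnegative on $D$, and at most $B$ on $X$.

If $c_k>0$, take $\lambda=c_k/(c_k+\gamma+B)$. Convexity gives

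$$H_k(x^k+\lambda(\hat x-x^k))\le\lambda B\le c_kB/(\gamma+B).$$

If $w_k>0$, let $y\in D$ attain the maximum in $w(x^k)$, and take $\lambda=w_k/(\gamma+B)$. Then

$$H_k(y+\lambda(\hat x-y))\le\max\{-w_k+\lambda B,\,-\lambda\gamma\}=-\gamma w_k/(\gamma+B).$$

Together with (3.2) and $\Delta_k\ge0$, these estimates show that $\Delta_k\ge\xi\max\{c_k,w_k\}$. By (3.1),

$$c_{k+1}\le(1-\xi)c_k,\qquad w_{k+1}\le w_k+(1+\sigma)c_k-\Delta_k\le(1-\xi)w_k+(1+\sigma)c_k .$$

Hence $c_k$ and $w_k^+$ are at most $C(k+1)(1-\xi)^k$.

If $x^{k+1}\notin D$, then $\Delta_k\le c_k$ by (3.1). If $x^{k+1}\in D$, then $w_{k+1}\ge0$, so $\Delta_k\le w_k+(1+\sigma)c_k$. In both cases

$$|x^{k+1}-x^k|^2\le 2\Delta_k/u\le C(k+1)e^{-\xi k}.$$

Summing the step lengths gives convergence and the stated bound. The limit is feasible and has $w\le0$, so it is a weak Pareto solution. Since the objectives are strictly convex, it is a Pareto solution. □

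**Theorem 3.1** *Under Assumption 2.1, the map $(x^0,\sigma)\mapsto x^*(x^0,\sigma)$ is $(\xi/5)$-log-Hölder on $X\times[0,\bar\sigma]$.*

*Proof* Consider two runs, and mark the second with tildes. Let $h\le e^{-1}$ be the distance between their initial data, and put

$$h_k=\max\{|\sigma-\tilde\sigma|,\ |x^0-\tilde x^0|,\ \dots,\ |x^k-\tilde x^k|\}.$$

At a point $y\in X$, each affine piece of $\check H_k$ is a Lipschitz function of $(x^j,x^k,\sigma)$, with a constant independent of $y$, $j$ and $k$. The same is true of the proximal term. Thus $\sup_X|\varphi_k-\tilde\varphi_k|\le Ch_k$.

The numbers $h_k$ are uniformly bounded, so Lemma 2.1(ii) gives $h_{k+1}\le K\sqrt{h_k}$ for a constant $K\ge1$. By induction,

$$h_k\le K^2h^{2^{-k}}.\tag{3.3}$$

Put $\Lambda=\log(1/h)$ and $k=\lfloor\frac12\log_2\Lambda\rfloor$. By (3.3) and Lemma 3.2, the distance between the limits is at most

$$K^2e^{-\sqrt\Lambda}+C\Lambda^{-\xi/(6\log2)}\le C\Lambda^{-\xi/5}.\qquad\square$$

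If the model is exact, $\check H_k=H_k$, the same proofs work without differentiability. In a nondegenerate situation the estimate improves.

**Corollary 3.1** *Suppose also that $J_k=\{k\}$ for all $k$, and that $\nabla f_1,\dots,\nabla f_p,\nabla c$ are affinely independent at $x^*(x^0,\sigma)$. Then $x^*$ is Hölder continuous near $(x^0,\sigma)$.*

*Proof* Let $W(x)$ have these gradients as columns. By duality, a step maps $x$ to $x-W(x)\lambda/u$, where $\lambda$ minimizes

$$\tfrac1{2u}|W(x)\lambda|^2+\sigma c(x)^+\textstyle\sum_{i\le p}\lambda_i-c(x)\lambda_{p+1}$$

over the unit simplex. For $x$ in a small ball around the limit, this function is uniformly strongly convex on the simplex, and its gradient is Lipschitz in $(x,\sigma)$. So the step is Lipschitz there, with some constant $K_1\ge2$.

By Lemma 3.2 and Theorem 3.1, all nearby runs stay in that ball from some index $k_0$ on. By (3.3), two such runs at initial distance $h$ have limits within

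$$CK_1^kh^{2^{-k_0}}+Ce^{-\xi k/3}$$

of each other, for every $k\ge k_0$. For small $h$, take $k=\lfloor2^{-k_0-1}\log(1/h)/\log K_1\rfloor$. □

### 3.2 Every log-Hölder dependence occurs

Estimate (3.3) loses a square root at every step. We now show that these losses can accumulate, and can be used to produce any prescribed log-Hölder limit.

Let $N,d\ge1$ and $p=2N+2$. We use the variables

$$x=(z,t,a,b)\in\mathbb R^N\times\mathbb R\times\mathbb R^d\times\mathbb R^{N+1}.$$

The block $z$ holds the answer, $t$ is a clock, $a$ remembers the input, and $b$ carries a signal. The target function is split into smooth pieces of increasing frequency. Each piece is first written into $b$, with an amplitude so small that the objectives remain smooth. It is then amplified by repeated square roots, and finally added to $z$.

Fix the vertices $(v_i,n_i)\in\mathbb R^N\times\mathbb R^{N+1}$, $i=1,\dots,p$, of a simplex that contains $\{|v|\le1\}\times\{|n|\le1\}$. Fix an integer $q\ge2$ and numbers

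$$\beta>0,\qquad 0<\kappa\le\min\{1/2,\ \beta/(100q)\}.\tag{3.4}$$

Put

$$\theta=1-\kappa,\qquad\tau_k=\kappa\theta^k,\qquad f_i^0(x)=\tfrac\kappa2|x-(v_i,0,0,0)|^2 .$$

**Lemma 3.3** *Let $\psi:\mathbb R^d\to\mathbb R^N$ be bounded and $\beta$-log-Hölder. For every sufficiently small $\varepsilon>0$ there are $C^q$ functions $f_1,\dots,f_p$ with the following properties, where $C$ is independent of $\varepsilon$, $\omega$ and $k$.*

(i) *We have $\|f_i-f_i^0\|_{C^2}\le C\varepsilon^{1/3}$. Moreover, $f_i=f_i^0$ on $\{t\le 0\}$ and near $\{t\ge1\}$.*

(ii) *For each $\omega\in\mathbb R^d$ there is a sequence $x^k=(z^k,\theta^k,\varepsilon\theta^k\omega,b^k)$, $k\ge1$, with $z^1=0$ and $b^1=0$, such that*

$$x^k\to(\varepsilon\psi(\omega),0,0,0),\qquad|z^{k+1}-z^k|+|b^{k+1}-b^k|\le C\varepsilon^{1/3}\tau_k .$$

(iii) *Along this sequence, $g^k=x^k-x^{k+1}$ satisfies*

$$g^k\in\operatorname{conv}\{\nabla f_1(x^k),\dots,\nabla f_p(x^k)\},\qquad\langle\nabla f_i(x^k),g^k\rangle=|g^k|^2\quad\text{for all }i .$$

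*If $\psi$ is log-Hölder with every exponent, then the $f_i$ are $C^\infty$.*

*Proof* **Decomposition of $\psi$.** Put $\ell_j=2^{j+3}$ for $j\ge0$. Let $\Psi_j$ be the mollification of $\psi$ at radius $\exp(-2^{\ell_j/2})$. Put $\Psi_{-1}=0$ and

$$\psi_j=\Psi_j-\Psi_{j-1},\qquad A_j=2\|\psi_j\|_\infty+e^{-\ell_j^2},\qquad\alpha_j=(\varepsilon A_j)^{1/3}.$$

Since $\|\Psi_j-\psi\|_\infty\le C2^{-\beta\ell_j/2}$, we have

$$A_j\le C2^{-\beta\ell_j/4},\qquad\alpha_j\le C\varepsilon^{1/3}2^{-\beta\ell_j/12}.$$

By (3.4), $\theta^{-2q}\le e^{4q\kappa}\le e^{\beta/25}<2^{\beta/12}$. Therefore

$$\sum_j\ell_j\,\alpha_j\,\theta^{-2q\ell_j}\le C\varepsilon^{1/3}.\tag{3.5}$$

Take $\varepsilon\le1$ so small that $\alpha_j\le e^{-1}$ and $\varepsilon\|\psi\|_\infty+\alpha_j^3/\kappa\le1$ for all $j$.

We encode $\psi_j$ as the unit vector

$$S_j=\Big(\psi_j/A_j,\ \sqrt{1-|\psi_j/A_j|^2}\Big)\in\mathbb R^{N+1}.$$

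Because $|\psi_j/A_j|\le1/2$, the usual bounds for mollifiers and the chain rule give, for every integer $s\ge0$,

$$\|S_j\|_{C^s}\le C_s\exp\big(s\ell_j^2+s2^{\ell_j/2}\big).\tag{3.6}$$

**The sequences.** For $1\le k<8$, set $z^k=0$ and $b^k=0$. The remaining indices form the blocks $\ell_j\le k<2\ell_j$. Within block $j$, write $\ell=\ell_j$ and $\alpha=\alpha_j$, and define

$$r_\ell=0,\qquad r_k=\alpha^{1+2^{2\ell-1-k}}\quad(\ell<k<2\ell),$$

$$z^k=\varepsilon\Psi_{j-1}(\omega),\qquad b^k=r_kS_j(\omega)\qquad(\ell\le k<2\ell).$$

The numbers $r_k$ increase within the block, and

$$r_{k+1}^2=\alpha r_k\quad(\ell<k<2\ell-1),\qquad r_{2\ell-1}=\alpha^2,\qquad r_{2\ell}=0 .$$

Each step from an index in the block changes $z$ and $b$ by at most $\alpha$. So (3.5) and $\Psi_j\to\psi$ give (ii).

Let $b'$ denote the first $N$ coordinates of $b$. For $\ell<k<2\ell$ we have

$$z^{k+1}=z^k+\zeta_k(b^k)',\qquad b^{k+1}=G_kb^k,$$

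where

$$(\zeta_k,G_k)=\begin{cases}(0,\ r_{k+1}/r_k),&\ell<k<2\ell-1,\\(\alpha,\ 0),&k=2\ell-1.\end{cases}$$

The last case uses $\alpha^3\psi_j/A_j=\varepsilon\psi_j$. With $\rho_k=\max\{r_k,r_{k+1}\}$, both cases satisfy

$$\rho_k\le\alpha^2,\qquad\rho_k|G_k-1|\le\alpha,\qquad|G_k-\theta|\,r_k\le\rho_k,\qquad|G_k-1|\,r_k\le\rho_k .\tag{3.7}$$

**The objectives.** For the first index of the block, put

$$P_{i\ell}(x)=-r_{\ell+1}\big\langle S_j\big(a/(\varepsilon\theta^\ell)\big),\,b\big\rangle .$$

For $\ell<k<2\ell$, put

$$P_{ik}(x)=-\rho_k\langle n_i,b\rangle+\frac{t-\theta^k}{\tau_k}\,E_{ik}(z,b),$$

where

$$E_{ik}(z,b)=\zeta_k\big\langle\kappa(z-v_i)+\zeta_kb',\,b'\big\rangle+(G_k-1)\big[(G_k-\theta)r_k^2-\rho_k\langle n_i,b\rangle\big].$$

By (3.7), $E_{ik}$ is a polynomial of degree at most two with coefficients bounded by $C\alpha$, although the gain $G_k$ can be very large.

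Choose a smooth function $\chi$ that is supported in $(-1/3,1/3)$ and equals 1 near 0. Choose a smooth, compactly supported $\chi_0(z,b)$ that equals 1 near $\{|z|\le1,\ |b|\le1\}$. Define

$$f_i(x)=f_i^0(x)+\sum_{k\ge8}\chi\Big(\frac{t-\theta^k}{\tau_k}\Big)\,\chi_0(z,b)\,P_{ik}(x).\tag{3.8}$$

The terms of the sum have disjoint supports, contained in $\{0<t<\theta\}$.

Let $s\ge2$. A term with $\ell<k<2\ell$ has $C^s$ norm at most $C_s\alpha\tau_k^{-s}$. The term with $k=\ell$ has $C^s$ norm at most

$$C_s\,r_{\ell+1}\,(\varepsilon\tau_\ell)^{-s}\,\|S_j\|_{C^s}.$$

Since $\alpha^6\le C\varepsilon^2$ and $\alpha\le e^{-1}$, we have $r_{\ell+1}\le C\alpha\varepsilon^2\exp(-2^{\ell-2})$. The last factor absorbs the right side of (3.6), uniformly in $\ell$. Thus every term of block $j$ has $C^s$ norm at most

$$C_s\,\varepsilon^{2-s}\,\alpha_j\,\theta^{-2s\ell_j}.$$

By (3.5), the series (3.8) converges in $C^q$, and taking $s=2$ gives (i).

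The construction does not involve $\beta$ or $q$. If $\psi$ is log-Hölder with every exponent, then (3.5) holds for every $q$ with a suitable constant, and so $f_i\in C^\infty$.

**Verification of (iii).** Write $x^k=(z,\theta^k,a,b)$. At this point only the $k$th term of (3.8) contributes, if there is one, and both cutoffs are locally equal to 1.

Suppose first that $k<8$ or $k=\ell_j$. Then $b=0$, and direct differentiation gives

$$g^k=(0,\ \tau_k,\ \kappa a,\ -b^{k+1}),\qquad\nabla f_i(x^k)-g^k=(\kappa(z-v_i),0,0,0).$$

These differences are orthogonal to $g^k$. Their convex hull contains 0 because $|z|\le1$.

Now let $\ell<k<2\ell$. Then

$$g^k=\big(-\zeta_kb',\ \tau_k,\ \kappa a,\ (1-G_k)b\big),$$

$$\nabla f_i(x^k)-g^k=\big(\kappa(z-v_i)+\zeta_kb',\ \ E_{ik}(z,b)/\tau_k,\ \ 0,\ \ (G_k-\theta)b-\rho_kn_i\big).$$

By the definition of $E_{ik}$, the inner product of these two vectors is

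$$(G_k-1)(G_k-\theta)\,(r_k^2-|b|^2).$$

It vanishes because $S_j(\omega)$ is a unit vector.

The vectors $z+\zeta_kb'/\kappa$ and $(G_k-\theta)b/\rho_k$ have norm at most 1, by the choice of $\varepsilon$ and by (3.7). So there are convex weights $\lambda_i$ with

$$\sum_i\lambda_i(v_i,n_i)=\big(z+\zeta_kb'/\kappa,\ (G_k-\theta)b/\rho_k\big).$$

The $z$, $a$ and $b$ components of $\sum_i\lambda_i\nabla f_i(x^k)-g^k$ then vanish. This vector is orthogonal to $g^k$, whose $t$ component is nonzero, so its own $t$ component vanishes too. This proves (iii). □

Property (iii) says that $g^k$ is the shortest vector in the convex hull of the gradients. So the sequences in Lemma 3.3 are runs of the steepest descent method of [3] with unit steps. It remains to attach an infeasible first step, and to show that the other cuts in the bundle do not interfere.

**Theorem 3.2** *Let $u>0$ and $0<m\le1/2$, let $q\ge2$ be an integer, and let $\beta,\kappa$ satisfy (3.4).*

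(i) *Let $\psi$ be a $\beta$-log-Hölder map from the closed unit ball of $\mathbb R^d$ to $\mathbb R^N$. There are a problem with $2N+2$ objectives and a number $T>0$ such that every point of*

$$\Omega=\{(z,t,a,b):|z|<1,\ T<t<T+1,\ |a|<1,\ |b|<1\}$$

*is infeasible, and*

$$x^*(x^0,\sigma)=(\psi(a),0,0,0)\qquad\text{for all }x^0=(z,t,a,b)\in\Omega\text{ and all }\sigma\ge0 .$$

(ii) *Let $\psi:[0,\bar\sigma]\to\mathbb R^N$ be $\beta$-log-Hölder. There are a problem with $2N+2$ objectives and an infeasible point $x^0$ such that*

$$x^*(x^0,\sigma)=(\psi(\sigma),0,0,0)\qquad\text{for all }\sigma\in[0,\bar\sigma].$$

*In both cases Assumption 2.1 holds with $\mu=\kappa u/2$, and the conclusion holds for every choice of the sets $J_k$. The objectives are $C^q$, with Hessian eigenvalues in $[\kappa u/2,\,3\kappa u/2]$. They are $C^\infty$ if $\psi$ is log-Hölder with every exponent.*

*Proof* We work with $u=1$ and rescale at the end. Extend $\psi$ to the whole space by composing it with the projection onto its domain. In case (i), apply Lemma 3.3 to $\psi$. In case (ii), apply it with $d=1$ to $\omega\mapsto\psi(\omega-1)$. For small $\varepsilon$, the Hessians of the $f_i$ have eigenvalues in $[\kappa/2,3\kappa/2]$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $k$ and in the runs considered.

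**The first step in case (i).** Take

$$c(x)=\tfrac\kappa2(|x|^2-\theta)+\tfrac\theta2\big(|z|^2+|b|^2+((t-1)^+)^2\big).$$

This function is $\kappa$-strongly convex, has a 1-Lipschitz gradient, and is negative at 0.

Let $x^0=(z,t,\varepsilon\omega,b)$ with $|z|,|b|<\varepsilon$, $1<t<1+\varepsilon$ and $|\omega|<1$. Then $c(x^0)=\kappa^2/2+o(1)>0$, and

$$y:=x^0-\nabla c(x^0)=(0,\theta,\varepsilon\theta\omega,0).$$

At $y$, the constraint piece of $\check H_0$ equals $-\kappa^2/2+o(1)$. Every objective piece is at most $-\kappa^2+o(1)$, whatever $\sigma\ge0$ is. So only the constraint piece is active, and Lemma 2.1(i) gives $x^1=y$.

**The first step in case (ii).** Take

$$c(x)=\tfrac\kappa2(|x|^2-\theta)-Ra,\qquad R=\frac{\kappa^2}{2\theta\varepsilon},\qquad x^0=(0,1,0,0).$$

Again Assumption 2.1 holds, and $c_0=\kappa^2/2>0$. Put $\lambda=(1+\sigma)c_0/R^2$. For small $\varepsilon$, this lies in $(0,1)$ for all $\sigma\in[0,\bar\sigma]$. We have

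$$\nabla c(x^0)=(0,\kappa,-R,0),\qquad\nabla f_i(x^0)=(-\kappa v_i,\kappa,0,0).$$

Since $0\in\operatorname{conv}\{v_i\}$, the vector $g=(0,\kappa,-\lambda R,0)$ is a convex combination of these gradients. At $x^0-g$, every objective piece equals $-\kappa^2-\sigma c_0$. The constraint piece equals $c_0-\kappa^2-\lambda R^2$, which is the same number. Hence

$$x^1=x^0-g=(0,\theta,\varepsilon\theta\omega,0),\qquad\omega=1+\sigma .$$

**The later steps.** In both cases, $x^1$ is the first point of the sequence in Lemma 3.3. We show by induction that the method follows that sequence. Along it, for $k\ge1$,

$$|g^k|=(1+o(1))\tau_k,\qquad c(x^k)\le\tfrac\kappa2(\theta^{2k}-\theta)+o(1)<0 .\tag{3.9}$$

In case (ii) we have used that the $a$ component is positive. Thus $c_k=0$. By Lemma 3.3(iii), all the objective pieces of $\check H_k$ built at $x^k$ take the value $-|g^k|^2$ at $x^{k+1}$. We check that no other piece is larger there.

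Every constraint piece is at most $c(x^{k+1})$. By (3.9),

$$c(x^{k+1})+|g^k|^2\le\tfrac\kappa2(\theta^4-\theta)+\kappa^2\theta^2+o(1)=-\tfrac{\kappa^2\theta}2(1-\theta+\theta^2)+o(1)<0 .$$

For $0\le j<k$, the clock coordinate gives

$$|x^{k+1}-x^j|\ge\theta^{k-1}-\theta^{k+1}\ge2\tau_k .$$

By the lower Hessian bound, the linearization of $f_i$ at $x^j$ has value at most $f_i(x^{k+1})-\kappa\tau_k^2$ at $x^{k+1}$. By the upper Hessian bound, the linearization at $x^k$ has value at least $f_i(x^{k+1})-\frac34\kappa|g^k|^2$. For small $\varepsilon$ the second value is larger, by (3.9).

Lemmas 2.1(i) and 3.3(iii) now show that $x^{k+1}$ minimizes $\varphi_k$, for any $J_k$. The step is serious by Lemma 3.1. The limit is therefore $(\varepsilon\psi(\omega),0,0,0)$ in case (i), and $(\varepsilon\psi(\sigma),0,0,0)$ in case (ii).

**Rescaling.** Replace $f_i(x)$ and $c(x)$ by $u\varepsilon^{-2}f_i(\varepsilon x)$ and $u\varepsilon^{-2}c(\varepsilon x)$. With proximal parameter $u$, the new subproblem objective is $u\varepsilon^{-2}\varphi_k(\varepsilon\,\cdot)$. So the iterates are divided by $\varepsilon$, the Hessians are multiplied by $u$, and $\sigma$ is unchanged. This proves both statements, with $T=1/\varepsilon$. □

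Theorems 3.1 and 3.2(ii) together give a characterization.

**Corollary 3.2** *Let $\psi:[0,\bar\sigma]\to\mathbb R^N$. There are a problem satisfying Assumption 2.1 and a point $x^0$ with $x^*(x^0,\sigma)=(\psi(\sigma),0)$ on $[0,\bar\sigma]$ if and only if $\psi$ is log-Hölder.*

## 4 Examples

The first two examples use a function of Weierstrass type,

$$\psi(s)=\sum_{j\ge1}10^{-j}\cos(M_js),$$

where $M_j>0$ is increasing and $10^jM_{j-1}/M_j\to0$. Splitting the sum at index $j$ gives

$$|\psi(s)-\psi(s')|\le C10^{-j}\qquad\text{if }|s-s'|\le1/M_j .\tag{4.1}$$

On either side of any $s$ there is an $s'$ with $|s-s'|\le2\pi/M_j$ and $|\cos M_js-\cos M_js'|\ge1$. Between these points, the later terms change by at most $\frac29 10^{-j}$ in total, and the earlier terms by $o(10^{-j})$. For large $j$, therefore,

$$|s-s'|\le2\pi/M_j,\qquad|\psi(s)-\psi(s')|\ge\tfrac12 10^{-j}.\tag{4.2}$$

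**Example 1 (A nowhere Hölder limit)** Take $M_j=10^{j^2}$. By (4.1), $\psi$ is log-Hölder with every exponent. By (4.2), it is Hölder continuous at no point.

Theorem 3.2(i) gives a problem with four $C^\infty$ strongly convex objectives in five variables. For both IMPB and PIMPB, its limit is Hölder continuous at no point of the open set $\Omega$. Theorem 3.2(ii) gives the same behaviour as a function of the penalty.

The irregularity is also visible in objective space. At the limits, the differences $f_i-f_1$ are affine functions of $z$ that determine $z$, because the $v_i$ affinely span $\mathbb R^N$.

**Example 2 (The exponent has the right order)** Let $0<\kappa\le1/2$, $\beta=200\kappa$ and $M_j=\exp(10^{j/\beta})$. By (4.1) and (4.2), $\psi$ is $\beta$-log-Hölder, and it has no larger exponent on any interval. Apply Theorem 3.2(i) with $q=2$. Since $\mu/u=\kappa/2$, the best log-Hölder exponent of the limit on $\Omega$ is $400\mu/u$.

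Before rescaling, and for small $\varepsilon$, we may take $\hat x=0$ and $\bar c=\kappa^2$. Then $\gamma\ge\kappa/4$, $X\subseteq\{|x|\le2\}$ and $B=O(\kappa)$. So $\gamma/(\gamma+B)$ is bounded below by an absolute constant, and rescaling does not change it. For these problems, the exponent $\xi/5$ in Theorem 3.1 is therefore optimal up to an absolute factor.

Put $\delta=\frac12 10^{-j}$. For every starting point in $\Omega$ and all large $j$, some perturbation of size at most

$$2\pi\exp\big(-(2\delta)^{-u/(400\mu)}\big)$$

moves the limit by at least $\delta$. Yet each run is within $\delta$ of its own limit after $O(\log1/\delta)$ iterations.

**Example 3 (One penalty parameter fills a square)** Let $\psi:[0,1]\to[0,1]^2$ be Hilbert's curve, which is surjective and Hölder continuous. Theorem 3.2(ii) gives six $C^\infty$ strongly convex objectives in seven variables, a ball constraint, and one infeasible starting point. As $\sigma$ runs through $[0,1]$, the limits fill a two-dimensional square of Pareto solutions.

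## 5 Conclusion

For smooth strongly convex problems under Assumption 2.1, the Pareto solution selected by the infeasible bundle methods is a log-Hölder function of the starting point and the penalty. As a function of the penalty, it is subject to no other general restriction. The exponent is of order $\mu/u$ in the worst case when the ratio $\gamma/(\gamma+B)$ is bounded below.

The examples use at least four objectives, whose gradients are affinely dependent at the limit. Corollary 3.1 shows that some such degeneracy is necessary when only the newest cuts are kept. We have not determined the worst case for two or three objectives. The continuity theorem also does not cover cutting-plane models of nonsmooth data, where null steps can occur.
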